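\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\yn}{\mathbf{y_n}}

\title{The Price of Additivity for Bayesian Robustness to Outliers in Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal model behind the ratio estimator is preserved when sampling units are merged. The wholly robust model of Desgagn\'e and Gagnon is not. We determine the cost of having both properties when the error density is known, symmetric and unimodal with monotonic tails, and the prior is $1/\sigma$. Models with both properties exist. For each of them, as the units grow at comparable rates, the posterior of the slope collapses onto the observed ratios. The limiting weights are explicit and do not depend on the error density. We then consider normal data, $n$ units in finitely many size classes, and a log-regularly varying density of index $\rho$ that satisfies a smoothness condition. If the sizes exceed $(\log n)^a$ with $a>\rho-1$, the posterior median converges at the cube-root rate, with a Chernoff limit, and the coverage of equal-tailed credible intervals tends to zero. The exponent $\rho-1$ is sharp. An example shows that an unknown shape parameter can remove the loss.
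\end{abstract}

\section{Introduction}

In ratio estimation, an observation $y_i$ is usually a total over a unit of size $x_i$, such as the income of a household or the population of a block of dwellings. The classical model takes $y_i$ to be normal with mean $\beta x_i$ and variance $\sigma^2x_i$. If two units are merged, the new unit follows the same model. We call this property \emph{additivity}. It is a natural requirement when the boundaries of the units are administrative conventions.

\cite{DG} made this model resistant to outliers. They kept a scale of the form $\sigma x_i^{\theta}$, with $\theta=1/2$ for ratios, and gave the errors the log-regularly varying tails of \cite{D15}. Their model is \emph{wholly robust}: as the outliers move to infinity, the posterior tends to the one based on the other observations. Their simulations show almost no loss on normal data. Whole robustness has since been proved for multiple regression \citep{GDB,HIS22,G25} and for contamination models \citep{HIS24}. These works all place the heavy tail directly on the observed response. To our knowledge, the effect of aggregation has not been studied.

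The scale $\sigma\sqrt{x_i}$ comes from summing errors with a finite variance, and log-regularly varying errors have no moments. The model of \cite{DG} is therefore not additive. In this paper, we ask whether their results can be improved so as to restore additivity, keeping a known error density and the prior $1/\sigma$. We add unimodality to their assumptions.

Whole robustness carries over (Proposition~\ref{prop-robust}), but the performance on clean data does not. As the units grow at comparable rates, every wholly robust model of this kind has the same limiting posterior for $\beta$. It is supported on the ratios $r_i=y_i/x_i$, with weights proportional to
\[
x_i^{-1}\prod_{j\ne i}|r_i-r_j|^{-1}
\]
(Theorem~\ref{thm-collapse}). For smooth log-regularly varying densities and finitely many size classes, units of polylogarithmic size in $n$ are already enough to reduce the rate on normal data from $n^{-1/2}$ to $n^{-1/3}$. We find the limiting distribution and the critical power of $\log n$ (Theorem~\ref{thm-rate}). The assumption of a known density cannot be dropped (Proposition~\ref{prop-shape}).

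Several ingredients have a history. \cite{Dar} showed that a sum with slowly varying tails behaves like its largest term, and \cite{AB} proved a local limit theorem for nonnegative lattice variables. Our Lemma~\ref{lem-local} is a related estimate for symmetric densities. The products above are the absolute barycentric weights of polynomial interpolation, and the observation that maximises them is the mode-myriad of \cite{GA}. Cube-root limits go back to \cite{Ch} and \cite{KP}.

The model and the limiting posterior are presented in Section~\ref{sec-conflict}, and the consequences for estimation in Section~\ref{sec-ratio}. The proofs are in Section~\ref{sec-supp}.

\section{Resolution of Conflicts in Additive Models}\label{sec-conflict}

\subsection{Model}\label{sec-model}

Suppose that units are independent and that $(Y-\beta x)/\sigma$ has density $f_x$ for a unit of integer size $x$. Additivity means that $f_x*f_{x'}=f_{x+x'}$, so $f_x$ is the $x$-fold convolution of $f:=f_1$. The family $x^{-\theta}f(\cdot/x^{\theta})$ has this form only when $f$ is stable. We thus work with the following model.

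\begin{description}
\item[(i)] The sizes $x_1,\ldots,x_n$ are known positive integers, $n\ge3$, and
\[
Y_i=\beta x_i+\sigma\sum_{j=1}^{x_i}\epsilon_{ij},\qquad i=1,\ldots,n.
\]
The $\epsilon_{ij}$ are independent with a known density $f$, which depends neither on $n$ nor on the sizes.
\item[(ii)] The density $f$ is continuous, strictly positive, symmetric and nonincreasing on $[0,\infty)$. The function $\ell(z):=zf(z)$ is nonincreasing on $[M,\infty)$ for some $M\geq1$.
\item[(iii)] The prior is $\pi(\beta,\sigma)\propto1/\sigma$, and the observed ratios $r_i=y_i/x_i$ are distinct.
\end{description}

Outliers are described as in \cite{DG}. The sizes are fixed and $y_i=a_i+b_i\omega$, with $\omega\to\infty$. The numbers of indices with $b_i=0$, $b_i<0$ and $b_i>0$ are $k$, $m$ and $p$. We call the model \emph{wholly robust} if, for any sizes and whenever $k>\max(m,p,2)$, the posterior density converges pointwise to the one based on the $k$ nonoutliers. Convergence in $L_1$ then follows from Scheff\'e's theorem.

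\subsection{Super Heavy-Tailed Distributions}

\begin{Definition}
The function $\ell$ is slowly varying if $\ell(\nu z)/\ell(z)\to1$ as $z\to\infty$ for all $\nu>0$. The density $f$ is log-regularly varying with index $\rho\ge1$ if $\ell(z^\nu)/\ell(z)\to\nu^{-\rho}$, locally uniformly in $\nu>0$.
\end{Definition}

The second property implies the first, and it gives $\ell(z)=(\log z)^{-\rho+o(1)}$. The main example is the log-Pareto-tailed standard normal (LPTN) density recommended by \cite{DG}. It equals the standard normal density $\varphi$ on $[-1.96,1.96]$, and it is proportional to $|z|^{-1}(\log|z|)^{-\phi}$ elsewhere, with $\rho=\phi\approx4.08$.

\begin{Proposition}\label{prop-robust}
Consider the model of Section~\ref{sec-model}.
\begin{description}
\item[(a)] If it is wholly robust, then $\ell$ is slowly varying.
\item[(b)] If $\ell$ is slowly varying, the posterior is proper. If $f$ is log-regularly varying, the model is wholly robust.
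\end{description}
\end{Proposition}

Part (a) makes precise a familiar observation \citep{GDB,HIS22}, and part (b) is deduced from the theorem of \cite{DG}.

\subsection{Large Units}

By part (a), the next result covers every wholly robust model of Section~\ref{sec-model}.

\begin{theorem}\label{thm-collapse}
Consider the model of Section~\ref{sec-model} with $\ell$ slowly varying. Fix $n$, $K\ge1$ and distinct ratios $r_1,\ldots,r_n$. Let $y_i=r_ix_i$ with $N\le x_i\le KN$, and define probabilities
\[
w_i\propto\frac{1}{x_i\prod_{j\ne i}|r_i-r_j|},\qquad\sum_{i=1}^nw_i=1.
\]
Then, as $N\to\infty$,
\begin{description}
\item[(a)] $\Prob(|\beta-r_i|\le\delta\mid\yn)-w_i\to0$ for each $i$ and each $0<\delta<\min_{j\ne j'}|r_j-r_{j'}|/2$;
\item[(b)] $\Prob(\sigma>N^{-A}\mid\yn)\to0$ for each $A>0$.
\end{description}
\end{theorem}

The limit does not involve $f$. Matching the normal density on a wide interval, as the LPTN does, therefore has no effect on it. The limit is itself resistant to an outlier, since $w_n\to0$ as $r_n\to\infty$ and the other weights tend to those of the remaining sample.

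The role of the sizes is reversed. The ratio estimator $\sum y_i/\sum x_i$ gives $r_i$ a weight proportional to $x_i$, whereas $w_i$ contains the factor $1/x_i$. With ratios $(0,1,2)$ and sizes $(N,N,10N)$, the weights of the ratio estimator are $(1,1,10)/12$ and those of the posterior are $(10,20,1)/31$.

\section{Estimation of Finite Population Ratios}\label{sec-ratio}

We now evaluate the posterior when there are no outliers, that is, when
\begin{equation}\label{eq-data}
Y_i=\beta_0x_i+\sigma_0\sqrt{x_i}\,Z_i,
\end{equation}
with $Z_i$ independent and standard normal. For sizes of order $N$, the ratio estimator has an error of order $N^{-1/2}n^{-1/2}$.

\subsection{The Cube-Root Rate}

Let $\mathcal C$ be the maximiser of $W(u)-u^2$, where $W$ is a two-sided standard Brownian motion. Its law is Chernoff's distribution, which has a density.

\begin{theorem}\label{thm-rate}
Consider the posterior of the model of Section~\ref{sec-model}, and assume that
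\begin{description}
\item[(i)] $f$ is Lipschitz and log-regularly varying with index $\rho\ge1$, and $z\ell'(z)/\ell(z)=O(1/\log z)$ as $z\to\infty$;
\item[(ii)] the data follow \eqref{eq-data} with $x_i=N\kappa_i$, where $N=N_n$ and the $\kappa_i$ are drawn independently of each other and of the $Z_i$ from a fixed law on $\{1,\ldots,K\}$.
\end{description}
Then the following results hold as $n\to\infty$.
\begin{description}
\item[(a)] If $N\ge(\log n)^a$ for some $a>\rho-1$, the posterior median $\tilde\beta$ satisfies
\[
N^{1/2}n^{1/3}\,\frac{\tilde\beta-\beta_0}{\sigma_0}\ \stackrel{\mathcal D}{\to}\ \sqrt{2\pi}\left\{\frac{\E\sqrt{\kappa_1}}{(\E\kappa_1)^2}\right\}^{1/3}\mathcal C .
\]
The equal-tailed credible interval of any fixed level in $(0,1)$ has length $o_p(N^{-1/2}n^{-1/3})$, and the probability that it contains $\beta_0$ tends to $0$.
\item[(b)] If $(\log n)^{a'}\le N\le(\log n)^a$ with $0<a'\le a<\rho-1$, then for each $\tau>0$,
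\[
\Prob\big(|\beta-\beta_0|>\sigma_0N^{-1/2}n^{-1/2+\tau}\mid\yn\big)\to0\quad\text{in probability}.
\]
\end{description}
\end{theorem}

Condition (i) holds for the LPTN and for the double-log-Pareto density of \cite{DG}. In result (a), the error has the order that the ratio estimator attains with $n^{2/3}$ units, and the credible intervals do not reveal the loss. Result (b) shows that $\rho-1$ cannot be replaced by a smaller exponent. For the LPTN, the critical exponent is about $3.08$.

\subsection{An Example with an Unknown Shape Parameter}

Both theorems concern a single known density. They do not cover a density tuned to the sizes, and they can fail if a shape parameter is unknown. Our example uses a mixture of a normal and a super heavy-tailed component, as do \cite{HIS22}, but all members of the family have the same far tail.

Let $h$ be the LPTN density. For $T\ge e^e$, put
\[
h^T=\min\{h,h(T)\},\qquad\lambda_T=\int h^T,\qquad f^T=(1-\lambda_T)\varphi+h^T .
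\]
Use the model of Section~\ref{sec-model} with $f=f^T$, and give $T$ the independent prior defined by $\Prob(\log\log T>v)=1/v$ for $v\ge1$.

\begin{Proposition}\label{prop-shape}
\begin{description}
\item[(a)] The joint posterior of $(\beta,\sigma,T)$ is proper and wholly robust.
\item[(b)] Let the data follow \eqref{eq-data}, with any $n\ge3$ and any sizes, and put $X=\sum x_i$. The expected total variation distance between the posterior of $(\beta,\sigma)$ and the posterior under $f=\varphi$ is at most $CX^{-1/(2\phi)}(\log X)^2$, where $C$ is an absolute constant.
\end{description}
\end{Proposition}

Under $f=\varphi$, the posterior of $\beta$ is the usual Student distribution centred at the ratio estimator. Each $f^T$ is subject to Theorems~\ref{thm-collapse} and~\ref{thm-rate}, yet mixing over $T$ recovers the classical inference. The robustness in (a) is for fixed sizes, and we do not claim that it is uniform in them.

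\section{Conclusion}

Whole robustness is compatible with additivity. With a known unimodal error density and large units of comparable size, however, it forces a discrete limiting posterior. Under the conditions of Theorem~\ref{thm-rate}(a), it also forces a cube-root rate and vanishing coverage on normal data. The model of \cite{DG} is not subject to these results because it is not additive. When additivity is required, Proposition~\ref{prop-shape} suggests learning from the data where the heavy tail begins.

\section{Supplementary Material}\label{sec-supp}

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $N$, $x$, or on the variables $z$ and $t$ below.

\subsection{Three Lemmas}

In this section, $\ell$ is slowly varying. We use three standard consequences \citep{BGT}: $\ell(\nu z)/\ell(z)\to1$ locally uniformly in $\nu>0$, $\int_0^z\ell\sim z\ell(z)$, and $z^\gamma\ell(z)\to\infty$ for all $\gamma>0$. For $z>0$, define
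\[
F_x(z)=\int_{-z}^zf_x,\qquad\ell_x(z)=zf_x(z),\qquad R_x(z)=\frac{2\ell_x(z)}{F_x(z)}=\frac{zF_x'(z)}{F_x(z)} .
\]
Convolution preserves symmetric unimodality. Hence $F_x$ is concave and $R_x\le1$.

\begin{Lemma}\label{lem-local}
There are $z_0\ge M$ and a function $\varepsilon(z)\to0$ such that, for all $x\ge2$,
\begin{description}
\item[(a)] $\left|R_x(z)/\{2x\ell(z)\}-1\right|\le\varepsilon(z)+Cx\ell(z)$ for $z\ge z_0$;
\item[(b)] $c\min\{1,x\ell(z\vee z_0)\}\le R_x(z)\le Cx\ell(z\vee z_0)$ for $z>0$.
\end{description}
\end{Lemma}

\begin{proof}
First let $z$ be large. All thresholds and $o(1)$ terms are uniform in $x$. Conditioning on one summand gives $f_x(z)\ge F_1(z)f_{x-1}(2z)$ and
\[
F_{x-1}(z)\ge F_x(z)\ge F_1(\sqrt z)F_{x-1}(z-\sqrt z)\ge F_1(\sqrt z)(1-z^{-1/2})F_{x-1}(z).
\]
Thus $F_{x-1}(z)=(1+o(1))F_x(z)$, and
\begin{equation}\label{eq-compare}
zf_{x-1}(2z)\le R_x(z)F_x(z),\qquad zf_{x-1}(z/2)\le4R_x(z/4)F_x(z).
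\end{equation}
Given that the sum equals $z$, each summand has mean $z/x$. With $\ell$ extended as an odd function, this classical identity reads
\begin{equation}\label{eq-identity}
\ell_x(z)=x\,(\ell*f_{x-1})(z)=x\int_0^\infty\ell(v)\psi(v)\,dv,
\end{equation}
where $\psi(v)=f_{x-1}(z-v)-f_{x-1}(z+v)\ge0$. We have
\[
\int_0^\infty\psi=F_{x-1}(z),\qquad\psi\le f_{x-1}(z/2)\ \text{on }[0,z/2],\qquad\int_{3z}^\infty\psi\le2zf_{x-1}(2z).
\]
Splitting the integral at $z/2$ and $3z$ therefore gives
\[
\int_0^\infty|\ell(v)-\ell(z)|\psi(v)\,dv\le\ell(z)\{o(1)F_{x-1}(z)+Czf_{x-1}(z/2)\}.
\]
By \eqref{eq-compare}, $|R_x(z)/\{2x\ell(z)\}-1|\le o(1)+CR_x(z/4)$. Since $R_x\le1$, we first obtain $R_x(z)\le Cx\ell(z)$. Using this bound at $z/4$ then proves (a).

Restricting the integral in \eqref{eq-identity} to $[M,3z]$ and using \eqref{eq-compare} gives
\[
R_x(z)\ge2x\ell(3z)\{1-4M/z-2R_x(z)\}.
\]
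So either $R_x(z)\ge1/4$ or $R_x(z)\ge x\ell(z)/2$. This proves (b) for $z\ge z_0$, with $z_0$ large enough. For $z<z_0$,
\[
1\ge R_x(z)\ge f_x(z)/f_x(0)\ge\inf_{v\ge0}f(v+z_0)/f(v)>0. \qedhere
\]
\end{proof}

\begin{Lemma}\label{lem-derivative}
Under condition (i) of Theorem~\ref{thm-rate}, for all large $z$ and all $2\le x\le1/\ell(z)$,
\[
|z\ell_x'(z)/\ell_x(z)|\le C\{x\ell(z)+1/\log z\}.
\]
\end{Lemma}

\begin{proof}
The condition gives $|\ell'(v)|\le Cf(v)/\log(e+|v|)$ almost everywhere. By \eqref{eq-identity}, $\ell_x'=x\,\ell'*f_{x-1}$, so $|\ell_x'|\le Cxf_x$ for every $x$. It follows that $|(\log f_{x-1})'(v)|\le Cx/|v|$. Since $\int\ell'=0$,
\[
\ell_x'(z)=x\int\ell'(v)\{f_{x-1}(z-v)-f_{x-1}(z)\}\,dv .
\]
Put $s=z/(2x)$. Then $s\ge z\ell(z)/2\ge\sqrt z$, so $\ell(s)\le C\ell(z)$.

On $|v|\le s$, the difference in braces is at most $Cx|v|f_{x-1}(z)/z$ in absolute value. This range contributes at most
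\[
Cx^2z^{-1}f_{x-1}(z)\int_0^s\ell\le Cx\ell(z)f_{x-1}(z).
\]
On $|v|>s$, the integral of $|\ell'|$ is $2\ell(s)$. The term $f_{x-1}(z)$, and the term $f_{x-1}(z-v)$ restricted to $|z-v|\ge z/2$, thus contribute at most $Cx\ell(z)f_{x-1}(z/2)$. The remaining part is at most $Cxf(z)F_{x-1}(z)/\log z$.

By \eqref{eq-compare} and Lemma~\ref{lem-local}(b), $f_{x-1}(z/2)\le Cxf(z)F_x(z)\le Cf_x(z)$. Dividing the three contributions by $f_x(z)=\ell_x(z)/z$ completes the proof.
\end{proof}

Now let $x_i=N\kappa_i$ with $1\le\kappa_i\le K$, and choose $B\ge2\max|r_i|$. We replace $\sigma$ by $t=N(B\vee|\beta|)/\sigma$. With respect to $d\beta\,dt/t$, the posterior density is proportional to
\begin{equation}\label{eq-Q}
Q_t(\beta)=\prod_{i=1}^n\frac{1}{|r_i-\beta|}\,\ell_{x_i}\!\left(\frac{t\kappa_i|r_i-\beta|}{B\vee|\beta|}\right).
\end{equation}

\begin{Lemma}\label{lem-scale}
Let $N$ be large, $0<\eta\le1$ and $D>0$. Let $z_\eta\ge z_0$ solve $N\ell(z_\eta)=\eta$, and put $t_0=e^{-D}z_\eta/(2K)$. If the posterior is proper, then
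\[
\Prob(t\le t_0\mid\yn)\le(c\eta e^{c\eta D})^{-n}.
\]
\end{Lemma}

\begin{proof}
For $x\ge N$, Lemma~\ref{lem-local}(b) gives $R_x\ge c\eta$ on $(0,z_\eta]$. For $z\le e^{-D}z_\eta$, it follows that
\[
2\ell_x(e^Dz)\ge c\eta F_x(e^Dz)\ge c\eta e^{c\eta D}F_x(z)\ge c\eta e^{c\eta D}\,2\ell_x(z).
\]
The arguments in \eqref{eq-Q} are at most $2Kt$. Hence $Q_{e^Dt}\ge(c\eta e^{c\eta D})^nQ_t$ for $t\le t_0$. Integrate this inequality with respect to $d\beta\,dt/t$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop-robust}}

For (a), take a single outlier $y_n=\omega$ with $x_n=1$. The ratio of the posterior densities at $(0,\sigma)$ and $(0,1)$ is the same ratio without the outlier, multiplied by $\ell(\omega/\sigma)/\ell(\omega)$. This factor must tend to $1$.

For (b), consider the function
\[
\sigma^{-n-1}\prod_{i=1}^nf\{(y_i-\beta x_i)/\sigma\}\Big/\prod_{i:\,b_i\ne0}f(y_i).
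\]
We use Proposition~1 and Theorem~1(a),(c) of \cite{DG}, with $\theta=0$. The first states that this function is integrable. The second states that, if $f$ is log-regularly varying and $k>\max(m,p,2)$, it converges in $L_1$ to the corresponding function for the nonoutliers.

By Lemma~\ref{lem-local}(a), $f_x(z)/f(z)\to x$ for fixed $x$, so $f_x/f$ is bounded. Replacing $f$ by $f_{x_i}$ in the numerator therefore gives a function dominated by a constant multiple of the one above. This proves propriety. The factor of each outlier in the new function tends pointwise to the constant $x_i$. By the generalised dominated convergence theorem, the integral also converges. Normalising gives whole robustness. \qed

\subsubsection{Proof of Theorem~\ref{thm-collapse}}

Take $B=2\max|r_i|$, and let $z_1\geq z_0$ solve $N\ell(z_1)=1$, so that $z_1\to\infty$. By slow variation, we may let $D\to\infty$ so slowly that $e^{-2D}z_1\to\infty$ and $\ell(e^{-2D}z)\le2\ell(z)$ for all $z\ge z_1$. Set $\eta=D^{-1/2}$. Lemma~\ref{lem-scale} gives $\Prob(t>t_0\mid\yn)\to1$.

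For $z\ge e^{-2D}z_\eta$, we have $x_i\ell(z)\le2K\eta\to0$. Lemma~\ref{lem-local}(a) then gives $R_{x_i}(z)\sim2x_i\ell(z)\to0$, uniformly in this range. Hence, uniformly in $t>t_0$ and in $\nu$ in compact subsets of $(0,\infty)$,
\[
F_{x_i}(\nu t)\sim F_{x_i}(t),\qquad\ell_{x_i}(\nu t)\sim x_i\ell(t)F_{x_i}(t).
\]
Put $A_t=\prod_jx_j\ell(t)F_{x_j}(t)$ and $I_i=[r_i-\delta,r_i+\delta]$. Outside $\bigcup I_i$, we have $Q_t(\beta)\sim A_t\prod_j|r_j-\beta|^{-1}$, so the integral of $Q_t$ there is $O(A_t)$. On $I_i$, the $i$th factor of \eqref{eq-Q} integrates exactly to $F_{x_i}(t\kappa_i\delta/B)$. Therefore
\[
\int_{I_i}Q_t=(1+o(1))\,e^{O(\delta)}\frac{A_t}{x_i\ell(t)}\prod_{j\ne i}|r_i-r_j|^{-1}.
\]
Since $x_i\ell(t)\to0$, the posterior probability of $\bigcup I_i$ tends to $1$, and that of $I_i$ is $w_i+O(\delta)+o(1)$. The first statement holds for every smaller $\delta$ as well. We may thus shrink $\delta$ in the second, which proves (a).

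For (b), $\ell(t_0)\le2/N$ and $t_0\to\infty$, so $t_0$ exceeds every power of $N$ eventually. On $\{|\beta|\le B,\ t>t_0\}$, we have $\sigma<NB/t_0$. \qed

\subsubsection{Proof of Theorem~\ref{thm-rate}}

The posterior is equivariant under increasing affine maps of the ratios. We may therefore assume that $r_i=Z_i/\sqrt{\kappa_i}$. These variables are independent, with a bounded continuous density $g$ such that $g(0)=\E\sqrt{\kappa_1}/\sqrt{2\pi}$. Put $\mu=\E\kappa_1$ and $B=(\log n)^2$.

With probability tending to $1$, we have $\max|r_i|\le\log n$, all gaps between ratios exceed $2n^{-3}$, and no interval of length $1/n$ contains more than $\log n$ ratios. Each statement follows from a union bound. Pathwise bounds below are made on this event, and expectations are unconditional. For $|\beta|\le B$, define
\[
d_i(\beta)=|r_i-\beta|\vee n^{-3},\qquad L_n(\beta)=-\sum_i\log\frac{d_i(\beta)}{d_i(0)},\qquad q_n(\beta)=n\min(\beta^2,1).
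\]
Let $\widetilde Q_t$ be \eqref{eq-Q} with each $|r_i-\beta|$ replaced by $d_i(\beta)$.

\paragraph{Step 1: the logarithmic criterion.} We show that
\begin{gather}
n^{-1/3}L_n(n^{-1/3}u)\ \stackrel{\mathcal D}{\to}\ \pi\sqrt{g(0)}\,W(u)-\mu u^2/2\quad\text{locally uniformly in }u,\label{eq-weak}\\
\lim_{A\to\infty}\liminf_{n\to\infty}\Prob\big\{L_n(\beta)\le-cq_n(\beta)\text{ for }An^{-1/3}\le|\beta|\le B\big\}=1.\label{eq-tight}
\end{gather}

Let $U(\beta)=\E\log|r_1-\beta|-\E\log|r_1|$, so that $\E L_n=-nU+O(n^{-2})$. Given $\kappa_1$, the variable $\kappa_1(r_1-\beta)^2$ has the law of $\chi^2_{1+2J}$, where $J$ is Poisson with mean $\kappa_1\beta^2/2$. Hence
\[
U(\beta)=\E\sum_{0\le j<J}(2j+1)^{-1}.
\]
It follows that $U$ is Lipschitz, $U(\beta)=\mu\beta^2/2+O(\beta^4)$, and $U(\beta)\ge c\min(\beta^2,1)$.

For $j=2,4$, a change of variable gives
\[
\E\left|\log\frac{d_1(\beta)}{d_1(\beta')}\right|^j\le\|g\|_\infty|\beta-\beta'|\int\big|\log|1-1/v|\big|^j\,dv=C|\beta-\beta'|.
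\]
Let $G_n$ be the linear interpolation of $L_n-\E L_n$ on the grid $\mathbb Z/n$. Expanding the fourth moment at grid points and interpolating yields
\begin{equation}\label{eq-moment}
\E|G_n(\beta)-G_n(\beta')|^4\le Cn^2|\beta-\beta'|^2 .
\end{equation}
When $\beta$ moves by at most $1/n$, the $i$th term of $L_n$ changes by at most $C\min\{\log n,(n|r_i-\beta|)^{-1}\}$. Summing over cells of length $1/n$ shows that
\[
L_n=G_n-nU+O(\log^2n)\quad\text{uniformly on }[-B,B].
\]

By \eqref{eq-moment} and Kolmogorov's criterion, the processes $n^{-1/3}G_n(n^{-1/3}u)$ are tight, and $\E\sup_{|\beta|\le b}G_n(\beta)^4\le Cn^2b^2$. The variance of the increment of the left side of \eqref{eq-weak} between $u$ and $u'$ tends, by dominated convergence, to
\[
g(0)\int\log^2\left|\frac{v-u}{v-u'}\right|dv=\pi^2g(0)|u-u'|.
\]
The equality holds because the logarithm is, up to sign, $\pi$ times the Hilbert transform of the indicator of the interval between $u$ and $u'$, and this transform is an $L_2$ isometry. The fourth moments of the rescaled summands add up to $O(n^{-2/3})$. Lyapunov's theorem now proves \eqref{eq-weak}.

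For a fixed $\gamma>0$, apply Markov's inequality on dyadic shells and on $1\le|\beta|\le B$. The probability that $|G_n|>\gamma q_n$ somewhere on $An^{-1/3}\le|\beta|\le B$ is at most $C\gamma^{-4}(A^{-6}+B^2n^{-2})$. This proves \eqref{eq-tight}.

\paragraph{Step 2: small $t$ and large $\beta$.} In case (a), choose $\delta>0$ with $(a+1)/\rho>1+3\delta$, and set
\[
\eta=(\log n)^{-1-\delta},\qquad D=(\log n)^{1+2\delta}.
\]
Then $\log z_\eta\ge(\log n)^{1+3\delta}$ eventually, so $\sqrt{z_\eta}\le t_0n^{-4}$. In case (b), set $\eta=1/\log\log n$ and $D=\eta^{-2}$. Then $\log z_\eta\ge(\log n)^{a'/(2\rho)}$ eventually, so $\sqrt{z_\eta}\le t_0/B$.

In both cases, Lemma~\ref{lem-scale} allows us to restrict to $t>t_0$. For $z\ge\sqrt{z_\eta}$, we have $x_i\ell(z)\le C\eta$ and $1/\log z\le\eta$. By Lemma~\ref{lem-derivative},
\begin{equation}\label{eq-lip}
|z\ell_{x_i}'(z)/\ell_{x_i}(z)|\le C\eta\qquad\text{for }z\ge\sqrt{z_\eta}.
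\end{equation}
On $|\beta|\le B$, each factor of \eqref{eq-Q} is nonincreasing in $|r_i-\beta|$. Therefore
\[
Q_t(0)\ge\widetilde Q_t(0)\ge\prod_i\frac{\ell_{x_i}(t\kappa_i/\log n)}{\log n}.
\]
For $|\beta|>B$, the arguments in \eqref{eq-Q} lie in $[t/2,2Kt]$. Since $\eta\log\log n\le1$, \eqref{eq-lip} gives $Q_t(\beta)\le\widetilde Q_t(0)(C\log n/|\beta|)^n$. Thus
\begin{equation}\label{eq-far}
\int_{|\beta|>B}Q_t\le e^{-n}\widetilde Q_t(0)\le e^{-n}Q_t(0)\qquad\text{for all }t>t_0 .
\end{equation}

\paragraph{Step 3: result (a).} Write $\log\{\widetilde Q_t(\beta)/\widetilde Q_t(0)\}=L_n(\beta)+E_t(\beta)$, and define
\[
\Delta_\kappa(\beta,s)=\sum_{i:\,\kappa_i=\kappa}\big(\ind\{|r_i-\beta|\le s\}-\ind\{|r_i|\le s\}\big).
\]
Express each difference of $\log\ell_{x_i}$ as the integral of its derivative, and sum within size classes. By \eqref{eq-lip},
\[
\sup_{t>t_0}|E_t(\beta)|\le C\eta\sum_{\kappa=1}^K\int_{n^{-3}}^{2B}|\Delta_\kappa(\beta,s)|\,\frac{ds}{s}.
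\]
As a function of $\beta$, $\E\Delta_\kappa/n$ is even and bounded, vanishes at $0$, and has a second derivative bounded uniformly in $s$. Hence $|\E\Delta_\kappa|\le Cq_n(\beta)$.

For $|\beta|\le b$, $\Delta_\kappa$ is a difference of two counts, in subintervals of $[s-b,s+b]$ and $[-s-b,-s+b]$. For each of these two intervals, condition on its count and apply the Dvoretzky--Kiefer--Wolfowitz inequality. This gives
\[
\E\sup_{|\beta|\le b}|\Delta_\kappa-\E\Delta_\kappa|\le C\sqrt{n\min(b,1)}.
\]
Summing over dyadic shells starting at $n^{-1/3}$, we get $\E\sup_\beta|\Delta_\kappa|/(n^{1/3}+q_n)\le C$ for every $s$. Consequently,
\begin{equation}\label{eq-error}
\sup_{t>t_0,\ |\beta|\le B}\frac{|E_t(\beta)|}{n^{1/3}+q_n(\beta)}=O_p(\eta\log n)=o_p(1).
\end{equation}

Next we remove the truncation. The ratio $J_t=Q_t/\widetilde Q_t$ equals $1$ outside the disjoint intervals $I_i=[r_i-n^{-3},r_i+n^{-3}]$. Direct integration gives
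\[
\int_{I_i}J_t=\frac{2n^{-3}}{R_{x_i}(t\kappa_in^{-3}/B)}\ge2n^{-3}.
\]
By Lemma~\ref{lem-local}(b), all these denominators are within a constant factor of $N\ell(tn^{-3}/B)$. It follows that
\begin{equation}\label{eq-spikes}
\int_{-B}^BJ_t\le n^4\min_i\int_{I_i}J_t\qquad\text{for all }t>t_0.
\end{equation}

Let $\hat\beta$ be the smallest maximiser of $L_n$ on $[-B,B]$. The limit in \eqref{eq-weak} is continuous and has an almost surely unique maximiser \citep{KP}. By \eqref{eq-weak}, \eqref{eq-tight} and Brownian scaling,
\[
n^{1/3}\hat\beta\ \stackrel{\mathcal D}{\to}\ \{4\pi^2g(0)/\mu^2\}^{1/3}\,\mathcal C,
\]
which is the limit in the theorem.

Fix $\tau>0$. By \eqref{eq-weak}, \eqref{eq-tight} and \eqref{eq-error}, there are $\gamma,\xi>0$ such that, for large $n$ and with probability at least $1-\tau$, the following holds for all $t>t_0$ and $|\beta|\le B$:
\begin{align*}
L_n(\beta)+E_t(\beta)&\le L_n(\hat\beta)-2\gamma n^{1/3}&&\text{if }|\beta-\hat\beta|>\tau n^{-1/3},\\
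L_n(\beta)+E_t(\beta)&\ge L_n(\hat\beta)-\gamma n^{1/3}&&\text{if }|\beta-\hat\beta|\le\xi n^{-1/3}.
\end{align*}
The largest gap between ratios in $[-1,1]$ is $O_p(\log n/n)$. So the second range contains some $I_i$ with probability tending to $1$. Using \eqref{eq-far}, \eqref{eq-spikes} and $L_n(\hat\beta)\ge0$, we then have
\[
\sup_{t>t_0}\Prob(|\beta-\hat\beta|>\tau n^{-1/3}\mid t,\yn)\le n^4e^{-\gamma n^{1/3}}+n^3e^{-n+\gamma n^{1/3}}\to0.
\]
Every fixed posterior quantile is therefore $\hat\beta+o_p(n^{-1/3})$. Since $\Prob(\mathcal C=0)=0$, all the statements in (a) follow.

\paragraph{Step 4: result (b).} Fix $0<\tau<1/6$. We first show that $\Prob(t>n^\tau\mid\yn)\to0$. The bounds in this step hold with probability tending to $1$, and constants may depend on $\tau$.

Choose $\nu$ with $a/(\rho-1)<\nu<1$, and put $t_1=\exp\{(\log n)^\nu\}$. For $z\in[t_1/B,eKt_1]$,
\[
1-F_{x_i}(z)\le x_i\{1-F_1(z/x_i)\}\le(\log n)^{a-\nu(\rho-1)+o(1)}\to0.
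\]
Since $N\ell(t_1)\to0$, Lemma~\ref{lem-local}(b) gives $\ell_{x_i}(z)\ge cN\ell(t_1)$ in this range. For $t\in[t_1,et_1]$ and $\beta\in[0,1]$, the $i$th factor of \eqref{eq-Q} is at least its value at distance $1+|r_i|$, which is at least $cN\ell(t_1)/(1+|r_i|)$. By the law of large numbers,
\begin{equation}\label{eq-mass}
\iint Q_t(\beta)\,d\beta\,dt/t\ge\{cN\ell(t_1)\}^n.
\end{equation}

Now let $t>n^\tau$ and $n'=n-\lceil n^{1-\tau/5}\rceil$. For any $\beta$, at least $n'$ ratios are at distance $n^{-\tau/4}$ or more. Their arguments in \eqref{eq-Q} exceed $\sqrt t$, so their values of $\ell_{x_i}$ are at most $CN\ell(t)$. The other values of $\ell_{x_i}$ are at most $1$. By Step~1 and the law of large numbers, $\prod_id_i(\beta)^{-1}\le e^{Cn}$ uniformly on $[-B,B]$. The $i$th factor integrates to at most $1$ over $I_i$, and $\prod_i|r_i-\beta|^{-1}$ integrates to at most $1$ over $|\beta|>B$. Hence
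\[
\int Q_t\,d\beta\le e^{Cn}\{N\ell(t)\}^{n'}.
\]
Since $\int_0^\infty\ell(t)\,dt/t\le1$, the mass of $\{t>n^\tau\}$ is at most
\[
e^{Cn}N\{N\ell(n^\tau)\}^{n'-1}\le\{CN\ell(n^\tau)\}^n.
\]
This is negligible compared with \eqref{eq-mass}, because $\ell(n^\tau)/\ell(t_1)\to0$.

It remains to treat $t_0<t\le n^\tau$ and $|\beta|\le B$. Put $H_\kappa(s)=\log f_{N\kappa}(t\kappa s/B)$. Then
\[
\log\frac{Q_t(\beta)}{Q_t(0)}=\sum_i\{H_{\kappa_i}(|r_i-\beta|)-H_{\kappa_i}(|r_i|)\}=\sum_\kappa\int_0^\infty\{-H_\kappa'(s)\}\Delta_\kappa(\beta,s)\,ds.
\]
For all $s$, we have $-H_\kappa'\ge0$ and $\E\Delta_\kappa\le0$. For $s\in[1,2]$, we have $-H_\kappa'\ge1/4$ by \eqref{eq-lip}, and $\sum_\kappa\E\Delta_\kappa\le-cq_n(\beta)$. The expectation of the sum is thus at most $-cq_n(\beta)$.

Condition (i) gives $|f'|\le Cf$, and this bound is preserved by convolution. So each summand is at most $Cn^\tau|\beta|$ in absolute value. The sum and its expectation are Lipschitz in $(\beta,t)$ with constant $Cn^{1+\tau}$. Hoeffding's inequality on a grid of mesh $n^{-3}$ now gives, uniformly in $(\beta,t)$,
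\[
\log\{Q_t(\beta)/Q_t(0)\}\le-cq_n(\beta)+n^{1/2+2\tau}|\beta|+1.
\]
The left side is therefore at most $-cn^{6\tau}$ for $n^{-1/2+3\tau}\le|\beta|\le B$. It is at least $-1$ for $|\beta|\le n^{-2}$, by the Lipschitz bound. Together with \eqref{eq-far}, this proves (b) with $3\tau$ in place of $\tau$. \qed

\subsubsection{Proof of Proposition~\ref{prop-shape}}

For (a), $f^T\le Ch$ uniformly in $T$. For fixed $x$, it follows that $f_x^T/h$ is bounded uniformly in $T$. Lemma~\ref{lem-local}(a) gives $f^T_x(z)/h(z)\to x$ for each $T$, and this limit does not depend on $T$. The proof of Proposition~\ref{prop-robust}(b) then applies, with $h$ in the dominating function and a further integration over the proper prior of $T$.

For (b), label each of the $X$ errors as normal or heavy, according to its mixture component. Let $\mathcal E$ be the event that all are normal. Given $\mathcal E$, the posterior is the one under $f=\varphi$. The total variation distance is thus at most $\Prob(\mathcal E^c\mid\yn)$. Since $\lambda_T\le C(\log T)^{1-\phi}$, the prior probability of $\mathcal E$ is at least $c/\log X$.

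Under the prior $1/\sigma$, the Bayes factor of $\mathcal E^c$ against $\mathcal E$ is the likelihood ratio of the maximal invariant of $(r_i)$ under increasing affine maps \citep[Chapter~II]{HS}. Write $\Prob_0$ and $\E_0$ for the law \eqref{eq-data}. For every invariant event $\mathcal A$, it follows that
\begin{equation}\label{eq-invariant}
\E_0\,\Prob(\mathcal E^c\mid\yn)\le\Prob_0(\mathcal A^c)+\Prob(\mathcal E^c\cap\mathcal A)/\Prob(\mathcal E),
\end{equation}
where the last two probabilities refer to the prior law of $T$ and the errors.

For each $i$, fix two other indices $j\ne j'$. Let $\mathcal A$ be the event that $|r_i-r_j|\le X^3|r_j-r_{j'}|$ for all $i$. Under $\Prob_0$ with $\sigma_0=1$, these differences are centred normal with variances in $[1/X,2]$. The events $|r_i-r_j|>X$ and $|r_j-r_{j'}|<X^{-2}$ each have probability at most $CX^{-3/2}$. As $n\le X$, we get $\Prob_0(\mathcal A^c)\le CX^{-1/2}$.

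The event $\mathcal A$ fails if one individual error exceeds $X^5$ times all the others in absolute value, because $X^4-2\ge2X^3$. The normal errors are all at most $X$ in absolute value, except with probability at most $1/X$. Let $V_1\ge V_2$ be the two largest values of $\log|\epsilon|$ among the heavy errors, with $V_2=-\infty$ if there are fewer than two. It remains to bound the probability that $\mathcal E^c$ occurs and
\begin{equation}\label{eq-gap}
V_1\le5\log X+\max(V_2,\log X).
\end{equation}
Given $T$, the hazard rate of $V=\log|\epsilon|$ for a heavy error equals $(\phi-1)/v$ when $v\ge\log T$. It is at most $(\phi-1)e^v/(T\log T)$ when $v<\log T$. Given also $V_2$ and the positive number of heavy errors, $V_1$ has the law of $V$ conditioned on $V>V_2$.

Put $v_*=X^{1/(2\phi)}$. If $\max(V_2,\log T)\ge v_*$, integrating the hazard rate shows that \eqref{eq-gap} has conditional probability at most $C\log X/v_*$. If $\log T<v_*$, each error is heavy with $V>v_*$ with probability $cv_*^{1-\phi}\ge cX^{-1/2}$. Chebyshev's inequality then gives $\Prob(V_2<v_*\mid T)\le CX^{-1/2}$. Hence $\Prob(\mathcal E^c\cap\mathcal A)\le C\log X/v_*$, and \eqref{eq-invariant} proves (b). \qed

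\end{document}
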